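# Collaborative Filtering with a Gaussian Prior: The Rescaled Weighted Trace Norm Is Asymptotically Bayes-Optimal on Every Pattern at High Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, in matrix factorization with independent standard Gaussian factors and Gaussian noise, the posterior mean is asymptotically a scalar multiple of a weighted trace-norm estimator. A user or movie with $n_i$ ratings receives weight $(1+o(1))(\Delta+n_i)$, where $\Delta$ is the known noise variance. The excess risk vanishes, in an additive sense, uniformly over all patterns of observed entries, provided $\Delta$ is large compared with a fixed power of the rank and of the logarithm of the matrix size. In the same regime we compute the Bayes risk of every pattern, treat prediction under arbitrary sampling probabilities, and show that no power of the counts can replace these weights.

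## 1 Introduction

Salakhutdinov and Srebro (2010) found that trace-norm regularization works much better on non-uniformly sampled ratings when each user and movie is penalized in proportion to its number of ratings. Their paper left two puzzles. If the penalty is read as a prior, then the prior tightens as data accumulate, which makes little Bayesian sense. And in their experiments proportional weights were beaten by weights $n_i^{\alpha}$ with $\alpha$ slightly below one, so the right weights remained unknown.

Later work established error rates for the weighted trace-norm (Negahban and Wainwright, 2012; Foygel et al., 2011), for Bayesian estimators (Mai and Alquier, 2015), and for other methods under non-uniform sampling (Foucart et al., 2019; Xi et al., 2024). Foygel et al. also introduced smoothed weights, which are affine in the counts. These guarantees hold up to constant or logarithmic factors, so they cannot show that a convex penalty loses nothing against the posterior mean.

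Exact answers are known in structured cases. For a fully observed matrix the Bayes risk is known (Miolane, 2017), as is the best shrinkage of singular values (Gavish and Donoho, 2017). The closest work treats noise profiles with finitely many blocks, or limits of such profiles. Behne and Reeves (2022) and Guionnet et al. (2022) compute the Bayes risk. Pak et al. (2023), Mergny et al. (2024) and Bandeira et al. (2024) analyze message passing and spectral methods for block profiles. To our knowledge, neither the Bayes risk nor an efficient estimator attaining it was known for a general pattern, which may have no block structure, no spectral gap and very unequal degrees.

In Section 3 we resolve the first puzzle. Under an ordinary Gaussian prior, the equation for the posterior *mean* already contains a penalty that grows with the counts. In Section 4 we choose weights close to $\Delta+n_i$ and prove that the weighted trace-norm estimator, multiplied by one scalar, matches the posterior mean on every pattern. We also show that power-law weights cannot do this. Section 5 computes the Bayes risk, and Section 6 extends the guarantee to unobserved entries.

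All guarantees assume Gaussian factors and noise, and their error terms are additive. The main results require the high-noise condition (3) below, under which a single rating says little but many ratings together may say a great deal.

## 2 Priors and Penalties in terms of Matrix Factorizations

### 2.1 The Gaussian Factor Model

We view $n$ users and $m$ movies as the $N=n+m$ vertices of a bipartite graph. Its edges are the observed entries $S$, an arbitrary non-empty set. We write $j\sim i$ for adjacency and $n_i$ for the degree of vertex $i$, whether it is a user or a movie. Vertices without ratings are ignored until Section 6.

As in probabilistic matrix factorization (Salakhutdinov and Mnih, 2008), the vertices have independent factors $x_i\sim\mathcal N(0,I_k)$. The target is $X^*_{ij}=x_i\cdot x_j$. For $(i,j)\in S$ we observe $Y_{ij}=X^*_{ij}+\mathcal N(0,\Delta)$, with independent noise.

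Let $\|X\|_S^2=|S|^{-1}\sum_{(i,j)\in S}X_{ij}^2$. The posterior mean is $X^B=\mathbb E[X^*\mid Y_S]$, and the Bayes risk is $r^*=\mathbb E\|X^B-X^*\|_S^2$. Every estimator satisfies
$$\mathbb E\|\hat X-X^*\|_S^2=r^*+\mathbb E\|\hat X-X^B\|_S^2. \tag{1}$$
Predicting zero has risk $k$, which sets the scale of all errors below.

### 2.2 Weighted Trace-norm Regularization

Given positive weights $w$, let $X_w=U^\top V$ be any minimizer of
$$\sum_{(i,j)\in S}(Y_{ij}-U_i\cdot V_j)^2+\sum_{\text{users }i}w_i|U_i|^2+\sum_{\text{movies }j}w_j|V_j|^2, \tag{2}$$
with no bound on the inner dimension. This is the convex problem of minimizing
$$\|Y_S-X_S\|_F^2+2\big\|\mathrm{diag}(\sqrt{w_{\rm users}})\,X\,\mathrm{diag}(\sqrt{w_{\rm movies}})\big\|_{\rm tr}.$$
For comparison, the posterior mode minimizes (2) with inner dimension $k$ and $w_i=\Delta$.

### 2.3 Scaling

Fix an accuracy $\delta>0$, and put $\eta=\delta^3$ and $L=k+\log(N\Delta)$. Throughout we assume
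$$\delta\le c_0,\qquad \Delta\ge L^7\delta^{-20}, \tag{3}$$
where $c_0$ is a sufficiently small absolute constant. The letters $c,C$ denote absolute constants that may change from line to line. An event is *likely* if it fails with probability at most $C\Delta^{-10}$. Since $\mathbb E e^{|x_i|^2/4}=2^{k/2}$, it is likely that $\max_i|x_i|^2\le CL$.

We use symmetric $N\times N$ matrices that vanish off the edges and, for $i\sim j$, are given by
$$A_{ij}=1/\Delta,\qquad G_{ij}=Y_{ij}/\Delta,\qquad B_{ij}=A_{ij}\,x_i\cdot x_j,\qquad W=G-B.$$
Thus $W_{ij}\sim\mathcal N(0,A_{ij})$. Further, let
$$d_i=n_i/\Delta,\quad \omega_i=1+d_i,\quad D=\mathrm{diag}(d),\quad \Omega=I+D,\quad \nu=\sum_i d_i,$$
and
$$H=\Omega-G.$$
The matrix $H$ is the high-noise form of the Bethe Hessian of Saade et al. (2015), and it corresponds to the matrix studied for block profiles by Pak et al. (2023) and Mergny et al. (2024).

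A symmetric $N\times N$ matrix $Q$ is read as a prediction through its user–movie block, so $\nu\|Q\|_S^2=\sum_{i,j}A_{ij}Q_{ij}^2$. We write $M\bullet Q=\mathrm{tr}(MQ)$. Functions of vectors act coordinatewise.

## 3 The Posterior Under a Non-Uniform Pattern

The posterior is invariant under a common orthogonal transformation of the factors, so each factor has posterior mean zero. Following Montanari (2008), we break this symmetry with a little side information. For $\gamma\in(0,1]$, reveal
$$h_i=\gamma d_i x_i+\sqrt{\gamma d_i}\,z_i,$$
with independent $z_i\sim\mathcal N(0,I_k)$. This is only a device of the analysis, and our estimator never sees $h$.

Let $\langle\cdot\rangle$ denote expectation given $(Y_S,h)$. Put $\mu_i=\langle x_i\rangle$ and $K_{ij}=\langle(x_i-\mu_i)(x_j-\mu_j)^\top\rangle$. Let $r_\gamma\le r^*$ be the Bayes risk when $h$ is available. We stack vectors indexed by vertices as rows of $N\times k$ matrices.

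The gradient of the log posterior density in $x_i$ is
$$h_i-((H+\gamma D)x)_i-e_i,\qquad e_i=F_ix_i,\qquad F_i=\sum_jA_{ij}(x_jx_j^\top-I).$$
The remainder $e_i$ is small because the factors are independent under the prior:
$$\mathbb E|e_i|^2=\mathbb E\|F_i\|_F^2=k(k+1)d_i/\Delta. \tag{4}$$
The posterior density is smooth with Gaussian tails, so integration by parts gives
$$(H+\gamma D)\mu=h-\langle e\rangle, \tag{5}$$
$$\sum_l(H+\gamma D)_{il}K_{lj}=\mathbf 1_{i=j}I-\langle e_i(x_j-\mu_j)^\top\rangle. \tag{6}$$

To interpret (5), drop the side information and the remainder. What is left is $(\Delta+n_i)\mu_i\approx\sum_{j\sim i}Y_{ij}\mu_j$. Since $n_iI\approx\sum_{j\sim i}(\mu_j\mu_j^\top+K_{jj})$, this is a ridge regression of a user's ratings on the estimated movie factors, with ridge $\Delta I+\sum_{j\sim i}K_{jj}$. Only the first term comes from the prior. The second accounts for uncertainty about the movies, and it is paid once per rating. The same term appears in the variational updates of Lim and Teh (2007).

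The next lemma gives the precise form we need: $\mu\mu^\top$ predicts almost optimally and has almost no energy with respect to $H$.

**Lemma 1.** *Under (3), there is $\gamma\in[\delta^2,2\delta^2]$ such that:*

*(a)* $\mathbb E|\mu_i|^4\le Ck^2\min(1,d_i)^2$, *and hence* $\mathbb E\,\Omega\bullet\mu\mu^\top\le Ck\nu$;

*(b)* $\mathbb E\,H\bullet\mu\mu^\top\le Ck\delta^2\nu$;

*(c)* $\sum_{i,j}A_{ij}\mathbb E(\mathrm{tr}\,K_{ij})^2\le Ck\delta^2\nu$, *and hence* $\mathbb E\|\mu\mu^\top-X^*\|_S^2\le r_\gamma+Ck\delta^2$.

*Proof.* (a) Let $\tilde\mu_i$ be the conditional mean of $x_i$ when all other factors are also revealed. Given those factors, we have a linear Gaussian model with information matrix $J_i=\gamma d_iI+\sum_jA_{ij}x_jx_j^\top$. So $\tilde\mu_i$ is conditionally Gaussian with covariance $I-(I+J_i)^{-1}$, whose trace is at most $\min(k,\mathrm{tr}\,J_i)$. Therefore
$$\mathbb E|\tilde\mu_i|^4\le3\,\mathbb E\min(k,\mathrm{tr}\,J_i)^2\le Ck^2\min(1,d_i)^2.$$
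Now use $\mu_i=\langle\tilde\mu_i\rangle$ and Jensen's inequality.

(b) Take the inner product of (5) with $\mu$. We have $\mathbb E\,\mu_i\cdot h_i=\mathbb E\,x_i\cdot h_i=k\gamma d_i$. By (a) and (4), $|\mathbb E\,\mu_i\cdot e_i|\le Ck^{3/2}d_i/\sqrt\Delta\le Ck\delta^2d_i$. Sum over $i$.

(c) Let $\Phi(\gamma)=\sum_id_i\,\mathbb E\,\mathrm{tr}\,K_{ii}\in[0,k\nu]$. In a Gaussian channel, the derivative of the minimum mean squared error in the signal-to-noise ratio is minus the expected squared Frobenius norm of the posterior covariance (Payaró and Palomar, 2009). Applying this to $(\sqrt{d_i}\,x_i)_i$, conditionally on $Y_S$, gives
$$-\Phi'(\gamma)=\sum_{i,j}d_id_j\,\mathbb E\|K_{ij}\|_F^2.$$
As in El Alaoui and Montanari (2022), we choose $\gamma\in[\delta^2,2\delta^2]$ at which this is at most $k\nu/\delta^2$.

On edges with $d_i,d_j\ge\delta^2/k$ we have $A_{ij}\le k^2d_id_j/(\delta^4\Delta)$. Since $(\mathrm{tr}\,K_{ij})^2\le k\|K_{ij}\|_F^2$, these edges contribute at most $k^4\nu/(\delta^6\Delta)\le\delta^2\nu$.

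On an edge with $d_i<\delta^2/k$, write $\mathrm{tr}\,K_{ij}=\langle\tilde\mu_i\cdot(x_j-\mu_j)\rangle$. Then
$$\mathbb E(\mathrm{tr}\,K_{ij})^2\le(\mathbb E|\tilde\mu_i|^4\,\mathbb E|x_j|^4)^{1/2}\le Ck^2d_i\le Ck\delta^2.$$
The last claim follows from $\langle X^*_{ij}\rangle=\mu_i\cdot\mu_j+\mathrm{tr}\,K_{ij}$. ∎

## 4 Bayes-Optimal Weighted Trace Norm

### 4.1 The Weights

Let $f(t)=t/(1+t)$. For $\gamma\in[0,1]$, the iteration $z\mapsto f(\gamma d+Az)$, started at the all-ones vector, decreases to its largest fixed point $q^\gamma$. Write $q=q^0$, so that
$$q_i=\frac{\sum_{j\sim i}q_j}{\Delta+\sum_{j\sim i}q_j}. \tag{7}$$
Informally, $q_i$ is the fraction of the variance of factor $i$ that the ratings explain. We will use the inequality
$$A\preceq\mathrm{diag}(1+Aq). \tag{8}$$
To prove it, take $\gamma>0$ and $p=q^\gamma$, which is positive. For any vector $z$,
$$z^\top Az\le\sum_iz_i^2\frac{(Ap)_i}{p_i}\le\sum_iz_i^2\big(1+\gamma d_i+(Ap)_i\big).$$
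As $\gamma\downarrow0$, $q^\gamma$ decreases to a solution of (7) that is at least $q$, and hence to $q$. This gives (8).

Call $\hat q\in[0,1]^N$ *admissible* if the vector $\lambda^\circ=1+A\hat q+\eta\omega$ satisfies
$$A\preceq\mathrm{diag}(\lambda^\circ),\qquad 1/\lambda^\circ\le1-\hat q+\eta.$$
By (8), $q$ is admissible. So is the first iterate for (7) from which the next step changes no coordinate by more than $\eta$. The iterates decrease, so this one is reached within $N/\eta$ steps.

For an admissible $\hat q$, our weights are
$$w_i=(1+3\delta^2)(\Delta+n_i)-\delta\Big(\Delta+\sum_{j\sim i}(2\hat q_j-1)\Big). \tag{9}$$
More generally, weights that depend only on the pattern are *valid* if they differ from (9) by at most $\eta(\Delta+n_i)$, for some admissible $\hat q$. All valid weights equal $(1+O(\delta))(\Delta+n_i)$.

**Theorem 1.** *In the Gaussian factor model, assume (3). For every pattern $S$ and all valid weights $w$, the estimator $\hat X=X_w/\delta$ satisfies*
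$$\mathbb E\|\hat X-X^*\|_S^2-r^*=\mathbb E\|\hat X-X^B\|_S^2\le Ck\delta.$$

The estimator solves one semidefinite program and does not use the rank. The penalty is strong enough to remove the noise and all but a fraction $\delta$ of the signal, and the rescaling restores the signal.

### 4.2 A Spectral Inequality

We use the following result. It combines Theorem 2.10 of Bandeira et al. (2023) with the formula of Lehner (1999) for the spectral edge of the free model.

**Fact.** *Let $\Xi=\Xi_0+\sum_eg_e\Xi_e$, with fixed symmetric $N\times N$ matrices and independent standard normal $g_e$. Let $\sigma^2=\|\sum_e\Xi_e^2\|$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $\Xi$. For $Z\succ0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,*
$$\lambda_{\max}(\Xi)\le\lambda_{\max}\Big(\Xi_0+Z^{-1}+\sum_e\Xi_eZ\Xi_e\Big)+C\big(\sqrt{v\sigma}\,(\log N)^{3/4}+vt\big).$$

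**Lemma 2.** *Assume (3). Fix $\theta\in[\frac12,2]$ and a vector $\lambda$ with $\frac12\le\lambda_i\le4\omega_i$ and $\theta A\preceq\mathrm{diag}(\lambda)$. It is likely that*
$$\theta B+W\preceq\mathrm{diag}(\lambda+A\lambda^{-1})+10\eta\,\Omega.$$

*Proof.* We first bound the signal. Put $\Lambda=\mathrm{diag}(\lambda)+\eta\Omega$ and $T=\theta\Lambda^{-1/2}A\Lambda^{-1/2}$. Then $T\preceq I$, and so $\|T\|\le1$ because the graph is bipartite. With $|T|=(T^2)^{1/2}$,
$$(|T|_{ii})^2\le(T^2)_{ii}\le\frac{4d_i/\Delta}{\eta\omega_i/2}\le\frac8{\eta\Delta}.$$
Let $t_i$ be the columns of $|T|^{1/2}$. By the Schur product theorem,
$$\theta\Lambda^{-1/2}B\Lambda^{-1/2}=T\circ xx^\top\preceq|T|\circ xx^\top.$$
The right side is the Gram matrix of the vectors $t_i\otimes x_i$. Its norm therefore equals that of $\sum_i(t_i\otimes x_i)(t_i\otimes x_i)^\top$.

These summands are independent, and their expectations add up to $|T|\otimes I\preceq I$. Replace a summand by zero when $|x_i|^2>CL$, which likely changes nothing. Each then has norm at most $CL/\sqrt{\eta\Delta}$. By the matrix Chernoff bound (Tropp, 2012), the norm of the sum exceeds $1+\eta$ with probability at most $Nk\exp(-c\eta^{5/2}\sqrt\Delta/L)\le\Delta^{-10}$. So it is likely that $\max_i|x_i|^2\le CL$ and
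$$\theta B\preceq(1+\eta)\Lambda\preceq\mathrm{diag}(\lambda)+6\eta\Omega.$$

Condition on such an $x$. Put $P=\mathrm{diag}(\lambda)+7\eta\Omega$ and $Z=(P-\theta B)^{-1}$, so that $0\prec Z\preceq\eta^{-1}I$. We have
$$Z=P^{-1}+\theta P^{-1}BP^{-1}+\theta^2P^{-1}BZBP^{-1}.$$
Since $B_{ii}=0$, $\sum_jB_{ij}^2\le CL^2d_i/\Delta$ and $P_{ii}^2\ge\eta\omega_i$, it follows that
$$Z_{ii}\le\frac1{\lambda_i}+\frac{CL^2}{\eta^2\Delta}\le\frac1{\lambda_i}+\eta.$$

Write $W=\sum_eg_eW_e$, where $W_e$ has the entry $\Delta^{-1/2}$ at the two positions of edge $e$. Then
$$\sum_eW_eZW_e=\mathrm{diag}\Big(\sum_jA_{ij}Z_{jj}\Big)+A\circ Z.$$
Also $\sum_jA_{ij}|Z_{ij}|\le\eta^{-1}\sqrt{d_i/\Delta}\le\eta\omega_i$, so $A\circ Z\preceq\eta\Omega$. Hence
$$\theta B+Z^{-1}+\sum_eW_eZW_e\preceq\mathrm{diag}(\lambda+A\lambda^{-1})+9\eta\Omega.$$

Apply the Fact to $\Omega^{-1/2}(\theta B+W-\mathrm{diag}(\lambda+A\lambda^{-1}))\Omega^{-1/2}$, with $\Omega^{1/2}Z\Omega^{1/2}$ in place of $Z$ and $t^2=10\log\Delta$. Here $\sigma^2\le1$ and $v^2\le2/\Delta$. By (3), the additional error is at most $\eta$. ∎

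### 4.3 Proof of Theorem 1

Apply Lemma 2 with $\lambda=\theta\lambda^\circ$, for $\theta\in\{1-\delta,1,1+\delta\}$. By admissibility, it is likely that for all three values
$$\theta B+W\preceq\mathrm{diag}\big(\theta(1+A\hat q)+\theta^{-1}A(1-\hat q)\big)+C\eta\Omega. \tag{10}$$
The vectors $1+A\hat q$ and $A(1-\hat q)$ have sum $\omega$ and difference $a=1+A(2\hat q-1)$. Since $(1\mp\delta)^{-1}\le1\pm\delta+\frac32\delta^2$, (10) gives
$$\pm\,\delta\,(\mathrm{diag}(a)-B)\preceq H+\big(\tfrac32\delta^2+C\eta\big)\Omega. \tag{11}$$
This is the central step. On vectors of low $H$-energy, the unknown matrix $B$ acts like the known diagonal matrix $\mathrm{diag}(a)$.

Let $M=\mathrm{diag}(w/\Delta)-G+\delta B$. By (9), $M$ equals $H+3\delta^2\Omega+\delta(B-\mathrm{diag}(a))$ up to a diagonal error between $-\eta\Omega$ and $\eta\Omega$. So (11) yields
$$\delta^2\Omega\preceq M\preceq2H+5\delta^2\Omega. \tag{12}$$

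Write the Gram matrix of all the factors in (2) as $\delta Q$, where $Q\succeq0$ is arbitrary. Expanding the squares shows that (2), divided by $\delta^2|S|$, equals
$$\|Q-X^*\|_S^2+\frac2{\delta\nu}\,M\bullet Q \tag{13}$$
plus a term that does not depend on $Q$. The estimator $\hat X$ is the user–movie block of a minimizer $\hat Q$. Comparing with $Q=\mu\mu^\top$ from Lemma 1 gives, on the event (12),
$$\|\hat X-X^*\|_S^2\le\|\mu\mu^\top-X^*\|_S^2+\frac2{\delta\nu}(2H+5\delta^2\Omega)\bullet\mu\mu^\top. \tag{14}$$

It remains to handle the failure of (12). Comparing with zero in (2) shows that $\|\hat X\|_S\le2\|Y\|_S/\delta$ always. Together with Lemma 1(a) and Gaussian moment bounds, this shows that both sides of (14) have $L^2$ norm at most $C\Delta^2$. The failure event thus contributes at most $C\Delta^{-3}$ to either expectation. Lemma 1 now gives
$$r_\gamma\le r^*\le\mathbb E\|\hat X-X^*\|_S^2\le r_\gamma+Ck\delta, \tag{15}$$
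and (1) completes the proof. ∎

By (13), the same bound holds if (2) is solved only to additive accuracy $\delta^3|S|$.

### 4.4 Powers of the Counts

We now return to the partially weighted trace-norm. No choice of its exponent reaches the Bayes risk, even if rescaling is allowed.

**Proposition 1.** *Fix $k$. Let $S$ consist of three disjoint, fully observed square blocks with sides $2\Delta$, $3\Delta$ and $4\Delta$, and let $\Delta\to\infty$ through the integers. For any deterministic sequences $\alpha\in\mathbb R$, $\beta>0$ and $t>0$, the weights $w_i=\beta\Delta(n_i/\Delta)^\alpha$ satisfy*
$$\liminf\ \mathbb E\|tX_w-X^B\|_S^2>0.$$

*Proof.* Problem (2) separates over the blocks. On the block of side $d\Delta$, it soft-thresholds the singular values of $Y$ at the common weight of that block. In units of $\Delta$, the top $k$ singular values tend to $1+d$ and the next tends to $2\sqrt d$ (Benaych-Georges and Nadakuditi, 2012). All limits of random quantities here are in probability.

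On this block $q_i=1-1/d$, so (9) with $\hat q=q$ gives $w_i/\Delta=1+d-\delta(d-1)+O(\delta^2)$. Let $\delta\to0$ slowly enough. By Theorem 1, the top $k$ singular values of this block of $X^B/\Delta$ tend to $d-1$, and the next tends to zero.

Suppose the error of $tX_w$ tends to zero along a subsequence. Then $tX_w/\Delta$ has the same limiting singular values. In particular $t$ is bounded below, so we may assume that $1/t\to u\in[0,\infty)$. The first and the $(k+1)$-st singular values give
$$\beta d^\alpha\to(1+u)+(1-u)d\ \ge\ 2\sqrt d\qquad\text{for }d=2,3,4.$$
These limits are positive, so $\alpha$ and $\beta$ converge. A power function that is affine on $\{2,3,4\}$ has exponent $0$ or $1$. Exponent $1$ forces $u=-1$. Exponent $0$ forces $u=1$ and then $2\ge2\sqrt d$. Both are impossible. ∎

## 5 The Bayes Risk of a Pattern

The numbers $q_i$ that set the weights also determine the risk.

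**Theorem 2.** *In the Gaussian factor model, assume (3). For every pattern $S$, with $q$ the largest solution of (7),*
$$\Big|\,r^*-\frac k{|S|}\sum_{(i,j)\in S}(1-q_iq_j)\Big|\le Ck\delta.$$

We need two stability estimates for (7), neither of which involves a spectral gap.

**Lemma 3.** *Let $\gamma\in(0,1]$ and $p=q^\gamma$.*

*(a)* $0\le p^\top Ap-q^\top Aq\le3\sqrt\gamma\,\nu$.

*(b) For every vector $b\ge0$, with $t=\gamma d+b$,*
$$\gamma\sum_id_i|f(t_i)-p_i|\le\sum_ip_i\,|b_i-(Af(t))_i|.$$

*Proof.* Put $t^*=\gamma d+Ap$, so that $p=f(t^*)$. We use the identity $s-s'=(1+s)(1+s')(f(s)-f(s'))$.

(a) Let $u=p-q\ge0$. Since $t^*-Aq=\gamma d+Au$, (8) gives
$$\sum_iu_i^2(1+t_i^*)(1+(Aq)_i)=\gamma\,d^\top u+u^\top Au\le\gamma\nu+\sum_iu_i^2(1+(Aq)_i).$$
Hence $\sum_iu_i^2t_i^*\le\gamma\nu$. As $\sum_it_i^*\le2\nu$, Cauchy–Schwarz gives
$$p^\top Ap-q^\top Aq\le2u^\top Ap\le2\sum_iu_it_i^*\le2\sqrt{2\gamma}\,\nu.$$

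(b) We have $t-t^*=(b-Af(t))+A(f(t)-p)$. Take absolute values, multiply by $p_i$ and sum:
$$\sum_ip_i|t_i-t_i^*|\le\sum_ip_i|b_i-(Af(t))_i|+\sum_i(Ap)_i|f(t_i)-p_i|.$$
On the left, $p_i|t_i-t_i^*|=t_i^*(1+t_i)|f(t_i)-p_i|\ge(\gamma d_i+(Ap)_i)|f(t_i)-p_i|$. ∎

*Proof of Theorem 2.* Take $\gamma$ from Lemma 1, and put $p=q^\gamma$, $\kappa=10/\delta^2$ and $\epsilon=\sqrt{k/\Delta}$. We will show that $K_{ii}\approx(1-p_i)I$.

*Step 1: the posterior covariance is close to a resolvent.* The case $\theta=1$ of (10) gives $H\succeq-C\eta\Omega$. Lemma 2 with $\theta=1$ and $\lambda=\frac12+d$ gives $H\succeq\frac12I-2D-C\eta\Omega$. Combining these with weights $1-\gamma/4$ and $\gamma/4$ shows that, likely, $H+\gamma D\succeq\Omega/\kappa$. By Jensen's inequality $\mathbb Ee^{|\mu_i|^2/4}\le2^{k/2}$, so it is also likely that $\max_i|\mu_i|^2\le CL$.

Both properties are determined by $(Y_S,h)$. Let $\mathbb E'$ denote expectation restricted to the event that both hold. On this event put $R=(H+\gamma D)^{-1}\preceq\kappa\Omega^{-1}$ and $g_i=R_{ii}$. By (6),
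$$K_{ii}-g_iI=-\langle(Re)_i(x_i-\mu_i)^\top\rangle.$$
Since $\sum_i\omega_i|(Re)_i|^2\le\kappa^2\sum_i|e_i|^2$, Cauchy–Schwarz and (4) give
$$\mathbb E'\sum_id_i\|K_{ii}-g_iI\|_{\rm tr}\le C\kappa k\epsilon\nu. \tag{16}$$

*Step 2: an equation for $g$.* Let $R^{(i)}$ be the inverse of $H+\gamma D$ with row and column $i$ removed, and let $G_i=B_i+W_i$ be column $i$ of $G$. The Schur complement formula gives
$$1/g_i=1+\gamma d_i+(A(1-g))_i+\xi_i,\qquad\xi_i=(Ag)_i-G_i^\top R^{(i)}G_i.$$
We bound $\xi_i$ in three steps.

- Replacing $G_i$ by $W_i$ costs at most $3\kappa\epsilon d_i$ in expectation, because $\mathbb E|B_i|^2=\epsilon^2d_i$ and $\mathbb E|W_i|^2=d_i$.
- The vector $W_i$ is independent of $R^{(i)}$. Given $R^{(i)}$ with $\|R^{(i)}\|\le\kappa$, the form $W_i^\top R^{(i)}W_i$ has mean $\sum_jA_{ij}R^{(i)}_{jj}$ and variance at most $2\kappa^2d_i/\Delta$.
- Finally, $0\le\sum_jA_{ij}(R_{jj}-R^{(i)}_{jj})=\sum_jA_{ij}R_{ij}^2/R_{ii}\le\kappa/\Delta$.

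Hence $\mathbb E'|\xi_i|\le C\kappa\epsilon\omega_i$.

*Step 3: solving the equation.* Let $b_i=\sum_jA_{ij}|\mu_j|^2/k\ge0$, $t=\gamma d+b$ and $\zeta=A(1-g)-b$. Then
$$\zeta_i=\Big\langle\sum_jA_{ij}\big(1-|x_j|^2/k\big)\Big\rangle+\sum_jA_{ij}\big(\mathrm{tr}\,K_{jj}/k-g_j\big).$$
The first term has expected absolute value at most $\sqrt{2d_i/\Delta}$. Let $\chi_i=d_i/\omega_i\le\min(1,d_i)$. By (16),
$$\mathbb E'\sum_i\chi_i|\zeta_i|\le C\kappa\epsilon\nu.$$
Now $1/g_i=1+t_i+\zeta_i+\xi_i$, so $1-g_i-f(t_i)=g_i(\zeta_i+\xi_i)/(1+t_i)$. Since $d_ig_i\le\kappa\chi_i$,
$$\mathbb E'\sum_id_i|1-g_i-f(t_i)|\le C\kappa^2\epsilon\nu.$$
We also have $b-Af(t)=-\zeta+A(1-g-f(t))$ and $p_i\le\min(1,2\chi_i)$. Lemma 3(b) therefore gives $\mathbb E'\sum_id_i|f(t_i)-p_i|\le C\kappa^3\epsilon\nu$. Together with (16) and (3),
$$\mathbb E'\sum_id_i\|K_{ii}-(1-p_i)I\|\le C\kappa^3k\epsilon\nu\le Ck\delta\nu/L. \tag{17}$$

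*Step 4: the risk.* We have $\nu\|\mu\mu^\top\|_S^2=\sum_i\mu_i^\top(\sum_jA_{ij}\mu_j\mu_j^\top)\mu_i$, where
$$\sum_jA_{ij}\mu_j\mu_j^\top=(Ap)_iI+\langle F_i\rangle-\sum_jA_{ij}\big(K_{jj}-(1-p_j)I\big).$$
Since $\mathbb E|\mu_i|^2=k-\mathbb E\,\mathrm{tr}\,K_{ii}$ and $k\le L$, (17) shows that the first term contributes $k\,p^\top Ap+O(k\delta\nu)$ to the expectation. The second contributes $O(k^2\nu/\sqrt\Delta)$, by (4) and Lemma 1(a). The third contributes $O(k\delta\nu)$, by (17) and $\max_i|\mu_i|^2\le CL$. The event excluded in $\mathbb E'$ adds $O(k^2\nu\Delta^{-5})$, by Cauchy–Schwarz. Thus
$$\mathbb E\|\mu\mu^\top\|_S^2=k\,p^\top Ap/\nu+O(k\delta).$$
By Lemma 1(c),
$$r_\gamma=k-\mathbb E\|\langle X^*\rangle\|_S^2=k-k\,p^\top Ap/\nu+O(k\delta).$$
Finally, (15) replaces $r_\gamma$ by $r^*$, and Lemma 3(a) replaces $p$ by $q$. ∎

The formula has a threshold. If $q\ne0$, then $q^\top Aq=\sum_iq_i^2/(1-q_i)>|q|^2$. If $q=0$, then $A\preceq I$ by (8). So $q\neq0$ exactly when the largest singular value of the 0/1 observation matrix exceeds $\Delta$. Below this threshold, no method improves on predicting zero by more than $Ck\delta$.

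## 6 Sampling from a Distribution

We now turn to entries that have not been observed. Suppose each entry belongs to $S$ independently with an arbitrary probability $\pi_{ij}$, independently of the factors and the noise. Let $s=\sum\pi_{ij}$ and $\mathcal D=\pi/s$, and measure error by $\|X\|_{\mathcal D}^2=\sum\mathcal D(i,j)X_{ij}^2$. Write $[X]$ for $X$ with its entries clipped to $[-L,L]$.

**Theorem 3.** *In the Gaussian factor model, assume (3) and $s\ge\delta^{-2}$. With the weights (9), computed from the observed pattern without knowledge of $\pi$,*
$$\mathbb E\big\|[X_w/\delta]-X^B\big\|_{\mathcal D}^2\le Ck\delta.$$
*If $\mathcal D$ is a product distribution, the same bound holds for the affine weights*
$$w_i=(1+3\delta^2)(\Delta+n_i)-\delta\big(\Delta+(2\tau-1)n_i\big).$$
*Here $\tau\in[0,1]$ takes one value for users and one for movies, both determined by $\pi$ and $\Delta$.*

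*Proof.* Bars denote expectations over $S$. For any fixed $z\in[0,1]^N$, the scalar and matrix Bernstein inequalities (Tropp, 2012) show that, likely,
$$|Az-\bar Az|\le C\sqrt{L/\Delta}\;\bar\omega,\qquad\|\bar\Omega^{-1/2}(A-\bar A)\bar\Omega^{-1/2}\|\le C\sqrt{L/\Delta}. \tag{18}$$
In particular, $\bar\Omega\preceq2\Omega$ is likely.

In the product case, write $\pi_{ij}=\alpha_i\beta_j$ and let $\hat q$ be the largest solution of $\hat q=f(\bar A\hat q)$. The proof of (8) applies to $\bar A$, so (18) shows that $\hat q$ is likely admissible. For a user $i$ we have $(\bar A\hat q)_i=\tau\bar d_i$, with $\tau=\sum_j\beta_j\hat q_j/\sum_j\beta_j$, and likewise for a movie. By (18), the affine weights are likely valid. So in both cases the weights are likely valid, and we treat the two cases together.

Comparing $\hat Q$ with zero in (13), and using (12), shows that likely
$$\delta\,\Omega\bullet\hat Q\le\Delta^{-1}\sum_S(X^*_{ij})^2.$$
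The right side has mean $ks/\Delta$. By Markov's inequality, with probability at least $1-2\delta/L^2$ the weights are valid and $\hat Q$ lies in
$$\mathcal Q=\{Q\succeq0:\ \bar\Omega\bullet Q\le\varrho\},\qquad\varrho=2ksL^2/(\delta^2\Delta).$$
The remaining event contributes at most $8\delta$ to $\mathbb E\|[\hat X]-[X^*]\|^2_{\mathcal D}$.

The loss $\ell_{ij}(t)=([t]-[X^*_{ij}])^2$ is $4L$-Lipschitz. Let $\varepsilon$ be a symmetric matrix of independent random signs. Separate the term $\ell_{ij}(0)$, and apply symmetrization and contraction conditionally on $x$. This gives
$$\mathbb E\sup_{Q\in\mathcal Q}\Big|\sum_{i,j}(\pi_{ij}-\mathbf 1_{(i,j)\in S})\,\ell_{ij}(Q_{ij})\Big|\le3k\sqrt s+CL\varrho\Delta\,\mathbb E\|\bar\Omega^{-1/2}(\varepsilon\circ A)\bar\Omega^{-1/2}\|.$$
The last expectation is at most $C\sqrt{L/\Delta}$ by matrix Bernstein. By (3) and $s\ge\delta^{-2}$, the right side is at most $Ck\delta s$. Applying Theorem 1 conditionally on $S$, we obtain
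$$s\,\mathbb E\|[\hat X]-[X^*]\|_{\mathcal D}^2\le\mathbb E\sum_{(i,j)\in S}(X^B_{ij}-X^*_{ij})^2+Ck\delta s.$$
The expectation on the right is
$$\sum_{i,j}\pi_{ij}\,\mathbb E\big[(X^B_{ij}-X^*_{ij})^2\mid(i,j)\in S\big]\le s\,\mathbb E\|X^B-X^*\|_{\mathcal D}^2,$$
because one more observation cannot increase a Bayes risk.

Since $\Pr(|X^*_{ij}|>t)\le2e^{k/6-t/2}$, replacing $[X^*]$ by $X^*$ changes the risk by at most $CL/\sqrt\Delta\le\delta$. Identity (1), which also holds for $\|\cdot\|_{\mathcal D}$, finishes the proof. ∎

## 7 Discussion

Regularizing frequent users more strongly is consistent with a fixed Gaussian prior. The apparent conflict comes from identifying the penalty with the negative log prior, which is correct for the posterior mode but not for the posterior mean. In the weight $\Delta+n_i$, the prior accounts only for $\Delta$. With a small correction and one rescaling, these weights let a convex program attain the Bayes risk on every pattern in the high-noise limit. On a logarithmic scale their slope is $n_i/(\Delta+n_i)<1$. This is consistent with the exponent $0.9$ preferred on the Netflix data, although our theorems say nothing about that dataset.

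We have not optimized the exponents in (3), and they are far from practical. Because the error terms are additive, the ratio of our risk to the Bayes risk is guaranteed to tend to one only when $r^*/k$ is large compared with $\delta$. This holds, for example, when a fixed fraction of the ratings involve a user or movie with $O(\Delta)$ ratings. We leave open the leading constant at very low risk, the case of bounded noise and bounded degrees, and the risk of the same estimator under non-Gaussian factors.

## References

- Bandeira, A., Boedihardjo, M., and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae* 234.
- Bandeira, A., Cipolloni, G., Schröder, D., and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.
- Behne, J. and Reeves, G. (2022). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. *AISTATS*.
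- Benaych-Georges, F. and Nadakuditi, R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis* 111.
- El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory* 68.
- Foucart, S., Needell, D., Pathak, R., Plan, Y., and Wootters, M. (2019). Weighted matrix completion from non-random, non-uniform sampling patterns. arXiv:1910.13986.
- Foygel, R., Salakhutdinov, R., Shamir, O., and Srebro, N. (2011). Learning with the weighted trace-norm under arbitrary sampling distributions. *NIPS*.
- Gavish, M. and Donoho, D. (2017). Optimal shrinkage of singular values. *IEEE Transactions on Information Theory* 63.
- Guionnet, A., Ko, J., Krzakala, F., and Zdeborová, L. (2022). Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.
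- Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *American Journal of Mathematics* 121.
- Lim, Y. J. and Teh, Y. W. (2007). Variational Bayesian approach to movie rating prediction. *KDD Cup and Workshop*.
- Mai, T. T. and Alquier, P. (2015). A Bayesian approach for noisy matrix completion: optimal rate under general sampling distribution. *Electronic Journal of Statistics* 9.
- Mergny, P., Ko, J., and Krzakala, F. (2024). Spectral phase transition and optimal PCA in block-structured spiked models. *ICML*.
- Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.
- Negahban, S. and Wainwright, M. (2012). Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR* 13.
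- Pak, A., Ko, J., and Krzakala, F. (2023). Optimal algorithms for the inhomogeneous spiked Wigner model. *NeurIPS*.
- Payaró, M. and Palomar, D. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory* 55.
- Saade, A., Krzakala, F., and Zdeborová, L. (2015). Matrix completion from fewer entries: spectral detectability and rank estimation. *NIPS*.
- Salakhutdinov, R. and Mnih, A. (2008). Probabilistic matrix factorization. *NIPS* 20.
- Salakhutdinov, R. and Srebro, N. (2010). Collaborative filtering in a non-uniform world: learning with the weighted trace norm. arXiv:1002.2780.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
- Xi, X., Yu, C. L., and Chen, Y. (2024). Entry-specific bounds for low-rank matrix completion under highly non-uniform sampling. arXiv:2403.00184.
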